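\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\ux}{{\underline x}}
\newcommand{\uc}{{\underline c}}
\newcommand{\bj}{{\bar\jmath}}
\newcommand{\D}{\Delta}
\newcommand{\Dx}{{\Delta x}}
\newcommand{\cO}{\mathcal O}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\se}{\mathsf e}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator*{\osc}{osc}

\title{A sharp mesh condition for semi-Lagrangian wealth densities\\ in Aiyagari--Bewley--Huggett models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

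\begin{abstract}
We study the wealth densities computed by the semi-Lagrangian scheme of Camilli, Tang and Zhou for the stationary Aiyagari--Bewley--Huggett model with two income states and constant relative risk aversion above one. We assume that the interest rate is below the discount rate, that high income agents save at the borrowing limit, and that the maximization in the scheme is exact. As the time step $h$ and the space step $\Dx$ tend to zero, the densities converge in $L^1$ if and only if $\Dx/h^{3/2}\to\infty$. The obstruction comes from the Dirac mass at the borrowing limit, although the weight of this mass converges on all meshes. When $\Dx/h^{3/2}$ has a finite positive limit, the low income density converges, the high income density oscillates with a theta function profile, and we compute the limit of the error. When $\Dx$ is smaller than every power of $h$, the error tends to its largest possible value.
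\end{abstract}

\section{Introduction}

This paper concerns the approximation of the wealth distribution in the continuous-time Aiyagari--Bewley--Huggett model of Achdou, Han, Lasry, Lions and Moll \cite{AHLLM}. An agent has wealth $x\ge\ux$ and income $y_j$, $j\in\{1,2\}$, which jumps to $y_\bj$, $\bj=3-j$, at rate $\lambda_j$. Given the interest rate $r$, the value functions solve the state constrained Hamilton--Jacobi--Bellman (HJB) system
\begin{equation}\label{HJB}
\rho v_j=\sup_{c\ge0}\{u(c)+(rx+y_j-c)Dv_j\}+\lambda_j(v_\bj-v_j),\qquad u(c)=\frac{c^{1-\gamma}}{1-\gamma}.
\end{equation}
Optimal consumption and saving are $c_j=(Dv_j)^{-1/\gamma}$ and $s_j=rx+y_j-c_j$. The stationary distribution $(m_1,m_2)$ has total mass one and solves the Fokker--Planck--Kolmogorov (FPK) system
\begin{equation}\label{FPK}
(s_jm_j)'=\lambda_\bj m_\bj-\lambda_jm_j\qquad\text{in }\mathcal D'(\R).
\end{equation}
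A market clearing condition for $r$ closes the Mean Field Game.

Low income agents reach $\ux$ in finite time, and high income agents save towards a level $\bar x$. As a result $m_j=\mu_j\delta_\ux+g_j\,dx$, with $\mu_1>0=\mu_2$. The densities vanish outside $\cO=(\ux,\bar x)$, and in $\cO$ they are given by \cite{AHLLM}
\begin{equation}\label{explicit}
g_j=\frac{F}{|s_j|},\qquad F(x)=\lambda_1\mu_1\exp\int_\ux^x\Big(\frac{\lambda_1}{|s_1|}-\frac{\lambda_2}{s_2}\Big)dz .
\end{equation}

Camilli, Tang and Zhou \cite{CTZ} discretize \eqref{HJB} by a semi-Lagrangian (SL) scheme with steps $\D=(h,\Dx)$, and \eqref{FPK} by the dual scheme. They prove that the value functions converge when $\Dx\sim h$. They read the solution $G_{i,j}$ of the dual scheme as an approximation of $g_j(x_i)$, and $G_{0,j}\Dx$ as an approximation of $\mu_j$, without a convergence proof. Since SL schemes need no CFL condition, the wealth grid can be refined independently of $h$. We ask on which meshes the numbers $G_{i,j}$ really approximate the densities.

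The available results concern other quantities or weaker topologies. Error estimates for the value function, in models with recursive utility, are proved in \cite{Tang} for SL schemes and in \cite{AT2} for finite differences. They build on the analysis of the continuous problem in \cite{AT1}. For first order games without constraints, Carlini and Silva \cite{CS} obtain weak convergence of the dual SL scheme under conditions that include $\Dx=o(h)$. For deterministic games with state constraints, subsequential convergence to Lagrangian equilibria is proved in \cite{SC}. The dual scheme is close to Young's histogram method \cite{Young}, and it is well known that the mass at the constraint produces spikes in discrete-time models. We know of no earlier result that determines when such spikes disappear in the continuous-time limit.

Our main result, Theorem \ref{main}, is that under the assumptions \eqref{ass}, and with exact maximization in the scheme,
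\[
\text{the densities converge in }L^1\quad\Longleftrightarrow\quad \Dx/h^{3/2}\to\infty .
\]
This confirms the interpretation in \cite{CTZ} for $\Dx\sim h$, and shows that it fails for $\Dx=h^2$. The exponent has a simple explanation. Agents who leave the Dirac mass after a rise in income all follow the same discrete trajectory, so they form spikes at mutual distance of order $h$. Interpolation moves each agent by a random amount of order $\Dx$ per step. In unit time a spike therefore spreads over a width $\Dx/\sqrt h$, which must be compared with $h$.

We also describe the failure. If $\Dx/h^{3/2}\to\kappa\in(0,\infty)$, the $L^1$ error tends to
\begin{equation}\label{Ekappa}
\cE(\kappa)=\int_\cO g^\flat(x)\int_0^1\big|\vartheta(t,\tau(x))-1\big|\,dt\,dx>0
\end{equation}
(Theorem \ref{critical}), where
\begin{equation}\label{theta}
\vartheta(t,\tau)=\sum_{n\in\Z}e^{-2\pi^2n^2\tau+2\pi \mathrm i nt},\qquad
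\tau(x)=\frac{\kappa^2}6\int_\ux^x\frac{dz}{s_2^3},\qquad
g^\flat(x)=\frac{\lambda_1\mu_1}{s_2(x)}\exp\Big(-\int_\ux^x\frac{\lambda_2}{s_2}\,dz\Big).
\end{equation}
Here $g^\flat$ is the density of the agents whose income has changed exactly once since they were last constrained. Its mass is $\lambda_1\mu_1/\lambda_2$. If $\Dx=o(h^{3/2})$, the error is asymptotically at least twice this mass (Theorem \ref{fine}).

The main difficulty is that the drift of the dual scheme is not given. It is the maximizer in a problem with a piecewise linear value function, and the numerical diffusion vanishes wherever its Courant number is an integer. We control the drift by comparison with the time-discrete problem, whose consumption function is concave by the argument of Carroll and Kimball \cite{CK}. We also adapt the weak BV estimates of finite volume theory \cite{Boyer,EGH}, the Markov chain view of numerical diffusion \cite{DL}, the $L^1$ contraction of monotone schemes \cite{CM}, and oscillating test functions as in two-scale convergence \cite{Allaire}.

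Section 2 collects properties of the continuous and time-discrete policies. Section 3 recalls the scheme and proves the estimates that hold on all meshes. Section 4 treats the three regimes and proves the main theorem. Section 5 discusses consequences for computations.

\section{The optimal policies: theoretical aspects}

The following assumptions are in force throughout:
\begin{equation}\label{ass}
\begin{aligned}
&(i)&&\text{Preferences: }\rho>0,\quad\gamma>1.\\
&(ii)&&\text{Interest rate: }r<\rho.\\
&(iii)&&\text{Income: }0<y_1<y_2,\quad\lambda_1,\lambda_2>0.\\
&(iv)&&\text{Borrowing limit: }\ux\le0,\quad\rho\ux+y_1>0.\\
&(v)&&\text{Saving at the limit: }s_2(\ux)>0.
\end{aligned}
\end{equation}
A constrained viscosity solution of \eqref{HJB} is a supersolution in $(\ux,\infty)$ and a subsolution in $[\ux,\infty)$. Under $(i)$--$(iv)$ there is at most one bounded such solution \cite[Corollary 2.7]{CTZ}. The proof of Proposition \ref{semi} shows, without using $(v)$, that it exists and belongs to $C^1[\ux,\infty)$.

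\begin{remark}\label{remv}
Conditions $(i)$--$(iv)$ are those of \cite{CTZ}. If $(v)$ fails, both types dissave above $\ux$ and all the mass sits at $\ux$. Hence $(v)$ holds at every equilibrium with $r<\rho$ and aggregate wealth larger than $\ux$. This includes the Huggett and Aiyagari equilibria considered in \cite{CTZ}.
\end{remark}

We consider a sequence of meshes $\D\to0$ and of interest rates $r^\D\to r$. In every discrete formula $r$ stands for $r^\D$. All statements are for $\D$ small enough, and $C$ denotes positive constants independent of $\D$. We write
\[
\xi=x-\ux,\quad \uc=r\ux+y_1>0,\quad R=1+rh,\quad a_j=(1-\rho h)(1-\lambda_jh),\quad b_j=(1-\rho h)\lambda_jh .
\]
With $u(c)=-\infty$ for $c\le0$, set
\[
T_jf(x)=\max_{z\ge\ux}\Big\{hu\Big(\frac{Rx+hy_j-z}h\Big)+a_jf(z)\Big\}.
\]
Let $f$ be bounded, Lipschitz, concave and nondecreasing. Then the maximizer $\Phi(x)=x+hs(x)$ is unique. With $c=rx+y_j-s$ and $Df(\ux^-)=+\infty$, it is characterized by
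\begin{equation}\label{foc}
a_jDf(\Phi^+)\le u'(c)\le a_jDf(\Phi^-).
\end{equation}
It follows that $c$ and $\Phi$ are nondecreasing. Since $\Phi+hc=Rx+hy_j$, the map $\Phi$ is $R$-Lipschitz. The function $T_jf$ is concave, and $DT_jf=Ru'(c)$ by the envelope theorem. If $f$ is $C^1$, and $\tilde f$ is a second such function, not necessarily $C^1$, with consumption $\tilde c$, then
\begin{equation}\label{pert}
|u'(\tilde c(x))-u'(c(x))|\le\max_\pm|D\tilde f(\Phi(x)^\pm)-Df(\Phi(x))|,
\end{equation}
where only the right derivative is used if $\Phi(x)=\ux$. Indeed, if $\tilde c>c$ then $\tilde\Phi<\Phi$, so that $u'(c)=a_jDf(\Phi)$ and $u'(\tilde c)\ge a_jD\tilde f(\Phi^-)$. If $\tilde c<c$, then $u'(c)\ge a_jDf(\Phi)$ and $u'(\tilde c)\le a_jD\tilde f(\Phi^+)$.

The time-discrete HJB equation \cite[(3.3)]{CTZ} is
\begin{equation}\label{HJBh}
v^h_j=T_jv^h_j+b_jv^h_\bj .
\end{equation}
We denote its policies by $c^h_j,s^h_j,\Phi^h_j$.

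\begin{lemma}\label{basic}
Equation \eqref{HJBh} has a unique bounded continuous solution. Each $v^h_j$ is concave, and
\begin{equation}\label{bounds}
u(\uc)/\rho\le v^h_j\le0,\qquad 0\le a_jDv^h_j\le\big(1-\tfrac12(\rho-r)h\big)u'(\uc).
\end{equation}
Moreover $c^h_j\ge\uc$ and $s^h_1(\ux)=0$.
\end{lemma}

\begin{proof}
The right side of \eqref{HJBh} is a monotone contraction with factor $a_j+b_j=1-\rho h$. We check that it preserves the closed class of concave pairs satisfying \eqref{bounds}. The bounds on the values follow from $u<0$ and the choice $z=\ux$. For a pair in the class we have $c\ge\uc$: this follows from \eqref{foc} if $\Phi>\ux$, and from $c=R\xi/h+r\ux+y_j$ if $\Phi=\ux$. The new slope is thus at most $(R+b_j/a_\bj)u'(\uc)$, and $a_j(R+b_j/a_\bj)=1-(\rho-r)h+O(h^2)$. Finally, the constraint gives $c_1^h(\ux)\le\uc$.
\end{proof}

\begin{proposition}\label{semi}
The following hold on bounded subsets of $[\ux,\infty)$, with constants independent of $h$.
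\begin{itemize}
\item[(a)] $c^h_j$ is bounded and concave, $Dv^h_j$ is convex, and $s^h_j\ge-C\sqrt\xi$. The functions $c^h_1$, $Dv^h_1$, $Dv^h_2$ are $\frac12$-H\"older and $c^h_2$ is Lipschitz. On $\{\xi\ge h^2\}$, $Dv^h_2$ is Lipschitz.
\item[(b)] $v^h_j\to v_j$ and $s^h_j\to s_j$ uniformly.
\item[(c)] $s_j$ is convex, $s_j'\le-(\rho-r)/\gamma$, $s_1(\ux)=0$, and $s_2$ has a single zero $\bar x>\ux$. In $\cO$ the functions $s_j$ are smooth, and the one-sided derivatives of $s^h_j$ converge locally uniformly to $s_j'$.
\end{itemize}
\end{proposition}

\begin{proof}
\emph{Concavity.} Following \cite{CK}, we iterate \eqref{HJBh} from $f_j=-(1+\xi)^{1-\gamma}$ and show that $(Df_j)^{-1/\gamma}$ remains concave. If this holds for one iterate, \eqref{foc} gives
\[
c(x)=\max_{z\ge\ux}\min\big\{(a_jDf_j(z))^{-1/\gamma},\,(Rx+hy_j-z)/h\big\},
\]
so $c$ is concave. The next derivative is $Rc^{-\gamma}+b_jDf_\bj$. The map $(p,q)\mapsto(Rp^{-\gamma}+b_jq^{-\gamma})^{-1/\gamma}$ is concave and increasing, which completes the induction. The maximizers converge along the iteration, so $c^h_j$ is concave. By \eqref{HJBh},
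\begin{equation}\label{env}
Dv^h_j=\frac R{1-b_1b_2}\big(u'(c^h_j)+b_ju'(c^h_\bj)\big),
\end{equation}
and this function is convex.

\emph{Bounds.} By \eqref{foc} and \eqref{env}, $c^h_j(x)\le e^{Ch}c^h_j(\Phi^h_j(x))$. Let $x\le X$ and $M=1+\max_{[\ux,X]}|rz+y_j|$. As long as $c^h_j>M$, the orbit of $x$ under $\Phi^h_j$ moves left by more than $h$ per step. Hence $c^h_j(x)\le Me^{C(X-\ux)}$.

In a fixed neighborhood of $\ux$ where $rx+y_1\ge\uc/2$, write \eqref{HJBh} as
\begin{equation}\label{Lambda}
\Lambda_j(x):=\frac{(1-a_j)v^h_j-b_jv^h_\bj}h-u(rx+y_j)=u(c)-u(c+s)+a_j\frac{v^h_j(x+hs)-v^h_j(x)}h,
\end{equation}
with $c=c^h_j(x)$ and $s=s^h_j(x)$. The function $\Lambda_j$ is uniformly Lipschitz and vanishes where $s=0$. By \eqref{foc} the last term is at least $su'(c)$, so $\Lambda_j\ge s^2/C$. If $s^h_j(x)<0$, then $s^h_j$ has a zero in $[\ux,x)$, because $s^h_j(\ux)\ge0$. This gives $s^h_j\ge-C\sqrt\xi$. In particular $\uc\le c^h_1\le\uc+C\sqrt\xi$, and by concavity $c_1^h$ is $\frac12$-H\"older.

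\emph{The limit.} Along a subsequence, $v^h$ converges locally uniformly in $[\ux,\infty)$ and $c^h_j$ converges locally uniformly in $(\ux,\infty)$. Call the limits $v$ and $c_j$, and extend $c_j$ to $\ux$ by continuity. By \eqref{env} and \eqref{HJBh}, $Dv_j=u'(c_j)$ and $v$ solves \eqref{HJB} classically. Also $s_j(\ux)\ge0$ and $s_1(\ux)=0$. If $v_j-\phi$ has a local maximum at $\ux$, then $D\phi\ge Dv_j$ there, so $u(c_j)+s_jD\phi\ge u(c_j)+s_jDv_j$. Thus $v$ is the bounded constrained viscosity solution, and the whole sequence converges.

Since $c^h_2$ is nondecreasing, assumption $(v)$ gives $z:=\Phi^h_2(\ux)\ge\ux+h/C$. Hence $u'(c^h_2)=a_2Dv^h_2\circ\Phi^h_2$ everywhere. At $\ux$, this identity and \eqref{env} give $Dv^h_2(\ux)-Dv^h_2(z)\le Ch$. By convexity $Dv^h_2$ is uniformly Lipschitz on $[z,\infty)$, so $c^h_2$ is Lipschitz. The remaining claims in (a) follow from \eqref{env} and $(c^h_1)'\le C/\sqrt\xi$. Equicontinuity gives (b).

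\emph{Proof of (c).} Differentiating \eqref{HJB} gives, almost everywhere,
\begin{equation}\label{euler}
\gamma s_jc_j'/c_j=r-\rho+\lambda_j\big((c_j/c_\bj)^\gamma-1\big).
\end{equation}
At a given point choose $j$ with $c_j\le c_\bj$. Since $0\le c_j'\le c_j/\xi$, we get $s_j\le-(\rho-r)\xi/\gamma$. Also $s_\bj\le s_j+y_2-y_1$. So both convex functions $s_1,s_2$ lie below a line of slope $-(\rho-r)/\gamma$ on $[\ux,\infty)$, which bounds their slopes. Neither vanishes in $\cO$, so \eqref{euler} gives smoothness there. The convergence of the derivatives follows from convexity.
\end{proof}

\section{The semi-Lagrangian scheme}

\subsection{The discrete Hamilton--Jacobi--Bellman equation}

Let $x_i=\ux+i\Dx$, let $\beta_i$ be the hat functions of this grid, and let $I[\phi]=\sum_i\phi(x_i)\beta_i$. In terms of the interpolated solution, the scheme \cite[(3.7)]{CTZ} reads
\begin{equation}\label{HJBD}
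v^\D_j=I[T_jv^\D_j]+b_jv^\D_\bj .
\end{equation}
We denote by $c^\D_j,s^\D_j,\Phi^\D_j$ the exact maximizers in $T_jv^\D_j$, which are defined for all $x\ge\ux$. The operator $I$ preserves the class used in Lemma \ref{basic}, so that lemma holds for $v^\D$ as well. Identity \eqref{Lambda} holds for $v^\D$ at the nodes.

\begin{proposition}\label{compare}
Let $\varepsilon_\D=\sqrt\Dx\,\min(1,\Dx/h)$. Then $0\le v^h_j-v^\D_j\le C\varepsilon_\D$ on bounded sets, and $|s^\D_j-s^h_j|\le C\sqrt{\varepsilon_\D}$ on compact subsets of $(\ux,\infty)$.
\end{proposition}

\begin{proof}
Put $U_j=I[v^h_j]$ and $w_j=v^h_j-U_j\ge0$. The pair $U$ is a supersolution of \eqref{HJBD}, so $v^\D\le U$. Fix a node $X>\bar x+1$. Both maps $\Phi^h_j$ send $[\ux,X]$ into itself. Let $M$ be the maximum of $U_j-v^\D_j$ over this interval and over $j$. Using the control $c^h_j$ in \eqref{HJBD} at a node $x\le X$, we get
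\[
(U_j-v^\D_j)(x)\le(1-\rho h)M+w_j(\Phi^h_j(x)).
\]
Now $w_j$ vanishes at the nodes, $|Dw_j|\le C\sqrt\Dx$, and $\Phi^h_j(x)$ is within $\min(\Dx,Ch)$ of a node. Hence $M\le C\varepsilon_\D$. Since $w_j\le C\Dx^{3/2}$, the first claim follows.

Let $z=\Phi^h_j(x)$, and suppose that $Dv^h_j$ is $C$-Lipschitz on $[z-\ell,z+\ell]$. By concavity, $Dv^\D_j(z^\pm)$ lies between the difference quotients of $v_j^\D$ over $[z-\ell,z]$ and $[z,z+\ell]$. So \eqref{pert} gives
\begin{equation}\label{policy}
|u'(c^\D_j(x))-u'(c^h_j(x))|\le C\ell+\frac1\ell\osc_{[z-\ell,z+\ell]}(v^h_j-v^\D_j).
\end{equation}
Take $\ell=\sqrt{\varepsilon_\D}$.
\end{proof}

Since $c^\D_j\ge\uc$ is nondecreasing, it follows that $s^\D_j$ is bounded on bounded sets, that $s^\D_1\to s_1$ uniformly up to $\ux$, and that $s^\D_2\ge1/C$ on compact subsets of $[\ux,\bar x)$. From now on we fix $x_{\max}>\bar x$, and $x_N$ is the last node in $[\ux,x_{\max}]$.

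\begin{lemma}\label{layer}
At each node $x\in(\ux,x_N]$, either $\Phi^\D_1(x)=\ux$ or $s^\D_1(x)\le-\sqrt\xi/C$.
\end{lemma}

\begin{proof}
By uniform convergence it suffices to treat $\xi\le\xi_1$, with $\xi_1$ small and fixed. The constants below do not depend on $\xi_1$. By \eqref{HJBD},
\begin{equation}\label{leftslope}
Dv^\D_1(x^-)\ge Ru'(c^\D_1(x))\qquad\text{at every node }x>\ux .
\end{equation}
So $Dv^\D_1\ge u'(\uc)-C\sqrt{\xi_1}-o(1)$ for $\xi\le\xi_1$, while $Dv^\D_2\le u'(\uc)+Ch$. The function $\Lambda_1$ built from $v^\D$ vanishes at $\ux$, and
\[
\Lambda_1'=(\rho+\lambda_1)Dv^\D_1-\lambda_1Dv^\D_2-ru'(rx+y_1)+O(h)\ge\tfrac12(\rho-r)u'(\uc).
\]
Thus $\Lambda_1\ge\xi/C$. Consider a node with $\Phi^\D_1(x)>\ux$, and let $c,s$ be its policies. By \eqref{foc} and \eqref{bounds}, $c\ge\uc+h/C$, that is, $s\le r\xi-h/C$.

If $s\ge0$, then \eqref{Lambda} gives $\Lambda_1\le s(u'(\uc)-u'(rx+y_1))\le C\xi^2$. This is impossible for small $\xi_1$. So $s<0$, and \eqref{Lambda} and \eqref{leftslope} give
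\[
\xi/C\le|s|\big(u'(c+s)-a_1Ru'(c)\big)\le C|s|(|s|+h).
\]
Since $h\le C(|s|+\xi)$, the right side is at most $C(s^2+\xi^2)$. The claim follows.
\end{proof}

\subsection{The approximate Fokker--Planck equation}

The maps $\Phi^\D_j$ send $[\ux,x_N]$ into itself, so an artificial state constraint at $x_N$ would not change the solution there. The dual scheme \cite[(3.12)]{CTZ} on the nodes $0\le i\le N$ is
\begin{equation}\label{FPKD}
G_{i,j}=(1-\lambda_jh)\sum_k\beta_i(\Phi^\D_j(x_k))G_{k,j}+\lambda_\bj hG_{i,\bj},\qquad\Dx\sum_{i,j}G_{i,j}=1.
\end{equation}
It describes the invariant law of a Markov chain. From $(x_k,y_j)$, with probability $\lambda_jh$ the income switches and the wealth stays fixed. Otherwise the wealth moves to $x_i$ with probability $\beta_i(\Phi^\D_j(x_k))$. By Lemma \ref{layer} the state $(\ux,y_1)$ is accessible from all states. Hence \eqref{FPKD} has a unique solution, and it is nonnegative.

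We set $m^\D_j=\Dx\sum_iG_{i,j}\delta_{x_i}$ and $\mu^\D_j=G_{0,j}\Dx$. The numerical densities and their error are
\[
g^\D_j=\sum_{i=1}^NG_{i,j}\mathbf 1_{[x_i-\Dx/2,\,x_i+\Dx/2)},\qquad\cE^\D=\sum_{j=1}^2\|g^\D_j-g_j\|_{L^1(\ux,\infty)} .
\]
With $P_j\phi=I[\phi]\circ\Phi^\D_j$, the scheme gives, for every $\phi$,
\begin{equation}\label{weak}
(1-\lambda_jh)\int\frac{P_j\phi-\phi}h\,dm^\D_j=\lambda_j\int\phi\,dm^\D_j-\lambda_\bj\int\phi\,dm^\D_\bj .
\end{equation}
The right side is $O(\|\phi\|_\infty)$. We put $\cO_1=\cO$ and $\cO_2=[\ux,\bar x)$.

\begin{lemma}\label{mass}
For $\epsilon>0$ we have $m^\D_1((\ux,\ux+\epsilon])\le C(\sqrt\epsilon+h)$. For intervals $J$ in a fixed compact subset of $\cO_j$, we have $m^\D_j(J)\le C(|J|+h+\Dx)$.
\end{lemma}

\begin{proof}
The function $\phi=\sqrt{\min(\xi,\epsilon)}+h\mathbf 1_{\xi>0}$ is concave and nondecreasing. By Lemma \ref{layer}, at the nodes,
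\begin{equation}\label{lyap}
P_1\phi\le\phi\circ\Phi_1^\D\le\phi-\frac hC\mathbf 1_{0<\xi\le\epsilon}.
\end{equation}
The first claim follows from \eqref{weak}. For the second, let $\phi$ be continuous, with slope one on a $C(h+\Dx)$-neighborhood of $J$ and slope zero elsewhere, and with $\min\phi=0$. Then $P_j\phi-\phi$ has constant sign on the nodes, and it equals $hs^\D_j$ on $J$, where $|s^\D_j|\ge1/C$. Apply \eqref{weak} again.
\end{proof}

\begin{proposition}\label{weakconv}
With no relation between $h$ and $\Dx$, $m^\D_j([\ux,x])\to m_j([\ux,x])$ uniformly in $x\ge\ux$. In particular $\mu^\D_j\to\mu_j$ and $\int g^\D_j\to\int g_j$.
\end{proposition}

\begin{proof}
For smooth $\phi$ we have $(P_j\phi-\phi)/h=s^\D_j\phi'+O(h+\Dx)$ at the nodes. By Proposition \ref{compare} and Lemma \ref{mass}, any weak limit $(m_1,m_2)$ solves \eqref{FPK}.

We check that this forces \eqref{explicit}. Adding the two equations gives $s_2m_2=-s_1m_1=:F$. This is a function of bounded variation, since $F'=\lambda_1m_1-\lambda_2m_2$. By the signs of $s_j$ there is no mass beyond $\bar x$. Singular parts can only be an atom of $m_1$ at $\ux$ and an atom of $m_2$ at $\bar x$. In $\cO$ we have $F'=(\lambda_1/|s_1|-\lambda_2/s_2)F$, and $F(\ux^+)=\lambda_1m_1(\{\ux\})$. By Lemma \ref{layer}, $|s_1|\ge\sqrt\xi/C$, so $1/|s_1|$ is integrable. Since $1/s_2$ is not integrable at $\bar x$, we have $F(\bar x^-)=0$, and there is no atom at $\bar x$. This is \eqref{explicit}, with $\mu_1>0$ fixed by the total mass.

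The distribution functions therefore converge at each $x>\ux$, and by Lemma \ref{mass} also at $\ux$. They are monotone and their limit is continuous on $[\ux,x_{\max}]$, so the convergence is uniform.
\end{proof}

\section{The convergence analysis}

For a given $j$, let $\sigma_k=hs^\D_j(x_k)/\Dx$ be the signed Courant number and $\theta_k$ its fractional part. We also write
\[
f_k=(1+G_{k,j})^{-1/2},\qquad B(t)=\min(1,\max(t,0)).
\]

\subsection{Meshes above the threshold}

We begin with a weak BV estimate. It uses a bounded entropy, and so it needs no bound on the discrete derivative of the policy. Call $k<N$ \emph{$\epsilon$-regular} if $\sigma_k,\sigma_{k+1}\in[q+\epsilon,q+1-\epsilon]$ for some $q\in\Z$.

\begin{lemma}\label{wbv}
We have $\displaystyle\Dx\sum_{k\ \epsilon\text{-regular}}(f_{k+1}-f_k)^2\le Ch/\epsilon^2$.
\end{lemma}

\begin{proof}
Write $G_k=G_{k,j}$ and
\[
M_{k,i}=\beta_i(\Phi^\D_j(x_k))=B(k+\sigma_k-i+1)-B(k+\sigma_k-i).
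\]
Put $\tilde G_i=\sum_kM_{k,i}G_k$ and $\Sigma_i=\sum_kM_{k,i}$. By \eqref{FPKD}, $\sum_i|\tilde G_i-G_i|\le Ch/\Dx$. Extend $\sigma_k$ by zero outside $\{0,\dots,N\}$. A shift of the index gives, for $0\le i\le N$,
\[
\Sigma_i-1=\sum_{k\in\Z}\big[B(k+1-i+\sigma_k)-B(k+1-i+\sigma_{k+1})\big].
\]
We have $\sum_{i\in\Z}|B(t-i)-B(t'-i)|=|t-t'|$, and $c^\D_j$ is monotone and bounded. Therefore $\sum_i|\Sigma_i-1|\le\sum_k|\sigma_{k+1}-\sigma_k|\le Ch/\Dx$.

The function $\cH(p,q)=pq/(p+q)$ on $[0,\infty)^2$ is concave and homogeneous of degree one, hence superadditive. It is also $1$-Lipschitz in each variable. So $D_i:=\cH(\tilde G_i,\Sigma_i)-\sum_kM_{k,i}\cH(G_k,1)\ge0$, and
\[
\sum_iD_i=\sum_i\big[\cH(\tilde G_i,\Sigma_i)-\cH(G_i,1)\big]\le Ch/\Dx .
\]
Let $k$ be $\epsilon$-regular and $i=k+q+1$. Then $\alpha=M_{k,i}$ and $\alpha'=M_{k+1,i}$ lie in $[\epsilon,1]$. With $A=1+G_k$ and $A'=1+G_{k+1}$, superadditivity gives
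\[
D_i\ge\frac\alpha A+\frac{\alpha'}{A'}-\frac{(\alpha+\alpha')^2}{\alpha A+\alpha'A'}=\frac{\alpha\alpha'(A-A')^2}{AA'(\alpha A+\alpha'A')}\ge\epsilon^2(f_{k+1}-f_k)^2 .
\]
The map $k\mapsto i$ is injective, because $\Phi^\D_j(x_k)<x_i<\Phi^\D_j(x_{k+1})$ and $\Phi^\D_j$ is monotone.
\end{proof}

Fix $L>0$. Let $W(x)=\{k:|x_k-x|\le Lh\}$ and $Q(x)=\frac h\Dx\sum_{k\in W(x)}(f_{k+1}-f_k)^2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{holder}
|f_k-f_l|^2\le Q(x)\,|x_k-x_l|/h\qquad\text{for }k,l\in W(x).
\end{equation}

\begin{lemma}\label{window}
Assume $h^2/\Dx\to0$ and $\Dx\le Ch$. Let $K\subset\cO$ be a compact interval and $0<\epsilon<1/4$. For small $\D$ there is a set $K_\epsilon\subset K$ with
\[
|K\setminus K_\epsilon|\le C\epsilon,\qquad\int_{K_\epsilon}Q\,dx\le\frac C{\epsilon^2}\,\frac{h^3}{\Dx^2},
\]
where $C$ does not depend on $\epsilon$.
\end{lemma}

\begin{proof}
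Let $\sigma^h=hs^h_j/\Dx$ and $K_\epsilon=\{x\in K:\operatorname{dist}(\sigma^h(x),\Z)\ge2\epsilon\}$. On $K$ we have $(s^h_j)'\le-1/C$. So each integer removes an interval of length at most $C\epsilon\Dx/h$, and at most $Ch/\Dx$ integers are involved. By Proposition \ref{compare}, for $x\in K$ and $|x_k-x|\le Lh+\Dx$,
\begin{equation}\label{courant}
|\sigma_k-\sigma^h(x)|\le C\frac h\Dx(\sqrt{\varepsilon_\D}+h)\le C\Big(\frac{h^2}\Dx\Big)^{1/4}\to0 .
\end{equation}
Hence all $k\in W(x)$ are $\epsilon$-regular when $x\in K_\epsilon$. A given $k$ belongs to $W(x)$ for a set of $x$ of length $2Lh$. Lemma \ref{wbv} concludes the proof.
\end{proof}

\begin{theorem}\label{coarse}
If $\Dx/h^{3/2}\to\infty$, then $\cE^\D\to0$.
\end{theorem}

\begin{proof}
Let $K\subset\cO$ be a compact interval. Take $\phi=\mathbf 1_{x>x_i}$ in \eqref{weak}. By Proposition \ref{weakconv} and \eqref{FPK}, uniformly for $x_i$ near $K$,
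\[
(1-\lambda_jh)\frac\Dx h\sum_k\big[B(k-i+\sigma_k)-B(k-i)\big]G_{k,j}=s_j(x_i)g_j(x_i)+o(1).
\]
The brackets vanish unless $|x_k-x_i|\le Ch+\Dx$, and they have the sign of $s_j$. They are monotone in $\sigma_k$, and $\sum_k[B(k+\sigma)-B(k)]=\sigma$ for constant $\sigma$. So they add up to $(s_j(x_i)+o(1))h/\Dx$. Thus a convex combination of the values $G_{k,j}$ with $|x_k-x_i|\le Ch+\Dx$ equals $g_j(x_i)+o(1)$.

Passing to subsequences, we may assume that either $h/\Dx\to0$ or $\Dx\le Ch$. In the first case the combination has a single term, $k=i$ for $j=2$ and $k=i+1$ for $j=1$. Then $g^\D_j\to g_j$ uniformly on $K$. In the second case, for $L$ large, \eqref{holder} gives
\[
\big|(1+g^\D_j(x))^{-1/2}-(1+g_j(x))^{-1/2}\big|\le\sqrt{2LQ(x)}+o(1),\qquad x\in K,
\]
and $Q\to0$ in measure by Lemma \ref{window}. In both cases $g^\D_j\to g_j$ in measure on $\cO$. By dominated convergence and Proposition \ref{weakconv},
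\begin{equation}\label{scheffe}
\|g^\D_j-g_j\|_{L^1}=2\int(g_j-g^\D_j)_++\int(g^\D_j-g_j)\to0.\qedhere
\end{equation}
\end{proof}

\subsection{Meshes below the threshold}

By Proposition \ref{weakconv}, $\limsup\cE^\D\le2(1-\mu_1)$ on all meshes.

\begin{theorem}\label{fine}
If $\Dx=o(h^{3/2})$, then $\liminf\cE^\D\ge2\lambda_1\mu_1/\lambda_2$. If $\Dx=o(h^{k+1/2})$ for an integer $k\ge1$, then
\[
\liminf\cE^\D\ge2(1-\mu_1)-Ce^{-k/C},
\]
with $C$ independent of $k$. In particular, $\cE^\D\to2(1-\mu_1)$ if $\Dx=o(h^k)$ for every $k$.
\end{theorem}

\begin{proof}
Let $(X_n,Y_n)_{n\in\Z}$ be the stationary chain. Let $-A\le0$ be the time of its last visit to $(\ux,y_1)$ up to time $0$, and let $S$ be the number of income switches since then. The chain can leave $(\ux,y_1)$ only by a switch. Hence
\begin{equation}\label{S1}
\PP(S=0)=\mu^\D_1,\qquad\PP(S=1)=\sum_{n\ge1}\mu^\D_1\lambda_1h(1-\lambda_2h)^{n-1}=\frac{\lambda_1\mu^\D_1}{\lambda_2}.
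\end{equation}

By \eqref{lyap} with $\epsilon=x_{\max}-\ux$, the chain with kernel $P_1$ reaches $\ux$ within $C/h$ steps with probability at least $1/2$. With probability bounded below, the income is low at some time in the next $1/h$ steps and then stays low for $C/h$ steps. The Markov property gives $\PP(A>T/h)\le Ce^{-T/C}$. With $\lambda=\max_j\lambda_j$, the probability of at least $k$ switches in $T/h$ steps is at most $(\lambda T)^k/k!$. Choosing $T=k/(2e\lambda)$, we obtain
\begin{equation}\label{Sk}
\PP(S>k)\le Ce^{-k/C}.
\end{equation}

Now assume $\Dx=o(h^{k+1/2})$. Fix any $T$, and choose $\ell$ with $\Dx/\sqrt h\ll\ell\ll h^k$. For $1\le n\le T/h$, consider the event that the chain is at $(\ux,y_1)$ at time $-n$ and switches at the next step. Its probability is at most $\lambda_1h$. Conditionally on it, define the trajectory without interpolation: $Z_{-n}=\ux$, $Z_{t+1}=Z_t$ at a switch, and $Z_{t+1}=\Phi^\D_j(Z_t)$ if the income stays at $y_j$. Interpolation preserves the mean and $\Phi^\D_j$ is $R$-Lipschitz, so
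\[
\EE(X_{t+1}-Z_{t+1})^2\le\max(1,R^2)\,\EE(X_t-Z_t)^2+\Dx^2 .
\]
Hence $\EE(X_0-Z_0)^2\le C_T\Dx^2/h$. We apply Chebyshev's inequality and sum over $n$. With $Z$ started at time $-A$, this gives
\[
\PP(1\le A\le T/h,\ |X_0-Z_0|>\ell)\le C_T\,\Dx^2/(h\ell^2)\to0 .
\]

On $\{A\le T/h,\ 1\le S\le k\}$, the point $Z_0$ is determined by the switching times. It therefore takes at most $C_{T,k}h^{-k}$ values. Let $\Omega$ be the union of the cells centered at nodes $x_i$, $i\ge1$, within distance $\ell$ of these values. Then $|\Omega|\to0$, so $\int_\Omega g_j\to0$. On the other hand,
\[
\int_\Omega(g^\D_1+g^\D_2)\ge\PP(1\le S\le k)-Ce^{-T/C}-\mu^\D_2-o(1).
\]
Since $\int(g^\D_j-g_j)\to0$, we have $\cE^\D\ge2\sum_j\int_\Omega(g^\D_j-g_j)-o(1)$. Letting $\D\to0$ and then $T\to\infty$ gives $\liminf\cE^\D\ge2\liminf\PP(1\le S\le k)$. Now use \eqref{S1} and \eqref{Sk}.
\end{proof}

\subsection{The critical meshes}

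In this subsection $\Dx/h^{3/2}\to\kappa\in(0,\infty)$. To follow oscillations of wavelength $h$, we need to know the policy up to an error $o(h)$. We obtain this from a contraction in total variation, in the spirit of \cite{CM}.

\begin{lemma}\label{TVlemma}
For each compact $K\subset\cO_j$ we have $\int_K|s^\D_j-s^h_j|\,dm^\D_j\le Ch^{9/8}$.
\end{lemma}

\begin{proof}
Let $\TV$ denote the total variation on $[\ux,x_N]$. We first prove that
\begin{equation}\label{TVest}
\TV(v^h_j-v^\D_j)\le Ch^{5/4}.
\end{equation}
For two functions $f^0,f^1$ as in Section 2, let $\Phi^t$ be the maximizer for $(1-t)f^0+tf^1$. It is nondecreasing in $x$ and lies between $\Phi^0$ and $\Phi^1$. By the envelope theorem,
\begin{equation}\label{homotopy}
T_jf^1-T_jf^0=a_j\int_0^1(f^1-f^0)\circ\Phi^t\,dt .
\end{equation}
Let $U_j=I[v^h_j]$. By \eqref{pert}, its maximizer maps $[\ux,x_N]$ into itself, as does $\Phi^\D_j$. So \eqref{homotopy} gives $\TV(T_jU_j-T_jv^\D_j)\le a_j\TV(U_j-v^\D_j)$. Moreover,
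\[
U_j-v^\D_j=I[T_jU_j-T_jv^\D_j]+b_j(U_\bj-v^\D_\bj)+I[T_jv^h_j-T_jU_j].
\]
Since $I$ does not increase the variation,
\begin{equation}\label{contr}
\rho h\max_j\TV(U_j-v^\D_j)\le\max_j\TV\big(I[T_jv^h_j-T_jU_j]\big).
\end{equation}

To bound the right side, apply \eqref{homotopy} with $f^0=U_j$ and $f^1=v^h_j$. Put $w=v^h_j-U_j$, $z_i=\Phi^t(x_i)$ and $L_i=\sqrt{\Dx/(i+1)}$. By Proposition \ref{semi}(a), the oscillations of $Dv^h_j$ and $s^h_j$ on $[x_i,x_{i+1}]$ are at most $CL_i$. Hence $|Dw|\le CL_i$ there. Since $s^h_j\ge-C\sqrt\xi$ and $h^2\ll\Dx$, we have $\Phi^h_j(x_i)-\ux\ge i\Dx/2$. Then \eqref{pert} gives $|z_i-\Phi^h_j(x_i)|\le ChL_i$, and so
\[
z_{i+1}-z_i=\Dx+O(hL_i)\ge\Dx/2,\qquad|w(z_{i+1})-w(z_i+\Dx)|\le ChL_i^2 .
\]
On each cell, $w$ is the integral of $|D^2v^h_j|$ against the Green function of the cell, which takes values in $[0,\Dx]$. The function $|D^2v^h_j|$ is nonincreasing, because $Dv^h_j$ is convex and nonincreasing. With $\omega_k=Dv^h_j(x_k)-Dv^h_j(x_{k+1})$, it follows that
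\[
0\le w(z)-w(z+\Dx)\le\Dx\,(\omega_k-\omega_{k+1})\qquad\text{for }z\in[x_k,x_{k+1}).
\]
Each such cell contains at most two of the points $z_i$. Therefore
\[
\sum_{i<N}|w(z_{i+1})-w(z_i)|\le Ch\Dx\log(1/\Dx)+2\Dx\,\omega_0\le C\Dx^{3/2}.
\]
This bounds the right side of \eqref{contr}. Since $\TV(w)\le C\Dx\sum_{i<N}L_i\le C\Dx$, we obtain \eqref{TVest}.

Now use \eqref{policy} with $\ell=h^{9/8}$. For $j=2$ this is allowed up to $x=\ux$, by Proposition \ref{semi}(a), because $\Phi^h_2\ge\ux+h/C$. Bound the oscillation in \eqref{policy} by the integral of $|D(v^h_j-v^\D_j)|$. A given point is within $\ell$ of $\Phi^h_j(x)$ only for $x$ in an interval of length $Ch$, whose mass is at most $Ch$ by Lemma \ref{mass}. By Fubini's theorem, the integral in the statement is at most $C\ell+Ch\cdot h^{5/4}/\ell\le Ch^{9/8}$.
\end{proof}

We introduce phases that increase by about one at each step. With $x_1^*=\bar x$ and $x_2^*=\ux$, let
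\begin{equation}\label{phase}
\varphi_j(x)=\frac1h\int_{x_j^*}^x\frac{dz}{s^h_j(z)}+\frac12\log\frac{s_j(x)}{s_j(x_j^*)} .
\end{equation}
This is defined on any compact subset of $\cO_j$ for small $\D$. We set $\varphi_j=0$ where it is not defined. We write $\se(t)=e^{2\pi\mathrm it}$, and $\theta$ is the function $x_k\mapsto\theta_k$ on the nodes.

\begin{lemma}\label{expansion}
Let $\psi\in C_c^\infty(\cO_j)$, and let $\Psi$ be bounded on $\R$ together with its first three derivatives. Let $t=\varphi_j(x)-\alpha^\D$, with arbitrary constants $\alpha^\D$, and let $\chi=\psi\,\Psi(t)$. Up to a remainder that is $o(h)$ in $L^1(m^\D_j)$,
\[
P_j\chi=\psi\,\Psi(t+1)+hs_j\psi'\,\Psi(t+1)+h\frac{\kappa^2\theta(1-\theta)}{2s_j^2}\,\psi\,\Psi''(t+1).
\]
\end{lemma}

\begin{proof}
We work on a compact neighborhood of $\operatorname{supp}\psi$ in $\cO_j$. Let $\eta=\varphi_j\circ\Phi^h_j-\varphi_j-1$. From $x$ to $\Phi^h_j(x)$, the two terms of \eqref{phase} change by $1-\frac h2s_j'+o(h)$ and $\frac h2s_j'+o(h)$, by Proposition \ref{semi}(c). So $\eta=o(h)$ locally uniformly in $\cO$. For $j=2$ we also have $\eta=O(h)$ up to $\ux$, since $s^h_2$ is Lipschitz. By Lemmas \ref{mass} and \ref{TVlemma}, the function
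\[
d=|\eta|+|s^\D_j-s^h_j|+\Dx
\]
is $o(h)$ in $L^1(m^\D_j)$.

At a node $x$, let $X'$ take the value $x_i$ with probability $\beta_i(\Phi^\D_j(x))$, so that $P_j\chi(x)=\EE\chi(X')$. Within distance $Ch$ of $x$ we have $\varphi_j'=1/(hs^h_j(x))+O(1)$. Hence
\[
\varphi_j(X')=\varphi_j(x)+1+\frac{X'-\Phi^\D_j(x)}{hs^h_j(x)}+O(d).
\]
The fraction has mean zero and size $O(\sqrt h)$. Its variance is $h\kappa^2\theta(1-\theta)/s_j^2+o(h)$. Also $\psi(X')=\psi+hs_j\psi'+O(d)+o(h)$. Taylor's formula for $\Psi$ gives the result.
\end{proof}

The next lemma shows that the two income types do not resonate, and that the numerical diffusion can be averaged.

\begin{lemma}\label{average}
Weakly as measures in $\cO$,
\[
\se(n\varphi_\bj)\,m^\D_j\to0\quad(n\in\Z\setminus\{0\}),\qquad\big(\theta(1-\theta)-\tfrac16\big)\se(n\varphi_j)\,m^\D_j\to0\quad(n\in\Z).
\]
\end{lemma}

\begin{proof}
Let $\psi\in C_c^\infty(\cO)$. We use two facts: $X'=x+hs_j(x)+o(h)$ locally uniformly in $\cO$, and $\int(P_j\chi-\chi)\,dm^\D_j=O(h)$ for uniformly bounded $\chi$, by \eqref{weak}.

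For $\chi=\psi\,\se(n\varphi_\bj)$ we have $P_j\chi=\se(ns_j/s_\bj)\chi+o(1)$. So any limit point $\nu$ of the first sequence satisfies $(\se(ns_j/s_\bj)-1)\nu=0$. The ratio $s_2/|s_1|$ is strictly decreasing, so this factor has at most countably many zeros. Since $|\nu|\le g_j\,dx$, we get $\nu=0$.

The quantity $\theta_k(1-\theta_k)$ is a continuous periodic function of $\sigma_k$, with mean $1/6$. By \eqref{courant} we may replace $\sigma_k$ by $\sigma^h(x_k)$. It is then enough to show that $\se(q\sigma^h+n\varphi_j)m^\D_j\to0$ for integers $q\ne0$. By Proposition \ref{semi}(c),
\[
\sigma^h(X')-\sigma^h(x)=\frac{\sqrt h}\kappa\big(s_js_j'(x)+o(1)\big).
\]
For $\chi=\psi\,\se(q\sigma^h+n\varphi_j)$, this and Lemma \ref{expansion} give
\[
P_j\chi-\chi=2\pi\mathrm iq\frac{\sqrt h}\kappa s_js_j'\,\chi+o(\sqrt h)\qquad\text{in }L^1(m^\D_j).
\]
Hence $\int s_js_j'\chi\,dm^\D_j\to0$. This suffices, since $s_js_j'$ is smooth and does not vanish in $\cO$.
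\end{proof}

With the notation \eqref{theta}, define the profiles
\[
\Gamma_1(x,t)=g_1(x),\qquad\Gamma_2(x,t)=g_2(x)+g^\flat(x)\big(\vartheta(t,\tau(x))-1\big)
\]
for $x\in\cO$, and set them equal to zero elsewhere.

\begin{theorem}\label{critical}
If $\Dx/h^{3/2}\to\kappa\in(0,\infty)$, then
\[
\|g^\D_1-g_1\|_{L^1}\to0,\qquad\|g^\D_2-\Gamma_2(\cdot,\varphi_2(\cdot))\|_{L^1}\to0,
\]
and $\cE^\D$ converges to the number $\cE(\kappa)>0$ in \eqref{Ekappa}.
\end{theorem}

\begin{proof}
\emph{Step 1: the Fourier modes.} For $n\ne0$, let $\nu_j\,dx$ be a weak limit point of $\se(n\varphi_j)m^\D_j$ in $\cO_j$. Then $|\nu_j|\le g_j$. Take $\phi=\psi\,\se(n\varphi_j)$ in \eqref{weak}, with $\psi\in C_c^\infty(\cO_j)$, and apply Lemmas \ref{expansion} and \ref{average}. By Lemma \ref{mass}, a shrinking neighborhood of $\ux$ contributes only through the atom $\mu^\D_1$, where $\varphi_2=0$. We obtain
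\[
\int_\cO\Big[s_j\psi'-\Big(\lambda_j+\frac{\pi^2n^2\kappa^2}{3s_j^2}\Big)\psi\Big]\nu_j\,dx=
\begin{cases}0,&j=1,\\-\lambda_1\mu_1\psi(\ux),&j=2.\end{cases}
\]
This is a linear homogeneous differential equation for $s_j\nu_j$ in $\cO$. For $j=1$ it is regular at $\bar x$, where $|s_1\nu_1|\le F\to0$. So $\nu_1=0$. For $j=2$ the initial value at $\ux$ is $\lambda_1\mu_1$. So $\nu_2=g^\flat e^{-2\pi^2n^2\tau}$. The mode $n=0$ is given by Proposition \ref{weakconv}. Hence, for $\psi\in C_c(\cO)$ and continuous $1$-periodic $\Psi$,
\begin{equation}\label{twoscale}
\int\psi\,\Psi(\varphi_j)\,dm^\D_j\to\int_\cO\psi(x)\int_0^1\Psi(t)\Gamma_j(x,t)\,dt\,dx .
\end{equation}

\emph{Step 2: weak convergence at scale $h$.} Let $x^\D\to x\in\cO$, with $\varphi_j(x^\D)\to\alpha$ modulo $1$. We claim that for $\zeta\in C_c^\infty(\R)$,
\begin{equation}\label{local}
\frac1h\int\zeta\big(\varphi_j-\varphi_j(x^\D)\big)\,dm^\D_j\to|s_j(x)|\int_\R\zeta(t)\Gamma_j(x,\alpha+t)\,dt .
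\end{equation}
Let $\Psi(t)=\sum_{l\ge1}\zeta(t-l)$, so that $\Psi(t+1)-\Psi(t)=\zeta(t)$. This function vanishes near $-\infty$. Near $+\infty$ it equals the periodic function $\Psi_\infty=\sum_{l\in\Z}\zeta(\cdot-l)$. Let $\psi$ be a cutoff supported in $[x-\epsilon,x+\epsilon]$, equal to one near $x$, and monotone on each side. With $t=\varphi_j-\varphi_j(x^\D)$, identity \eqref{weak} and Lemmas \ref{expansion} and \ref{mass} give
\[
\frac1h\int\zeta(t)\,dm^\D_j=-\int s_j\psi'\,\Psi(t+1)\,dm^\D_j+O(\epsilon)+o(1).
\]
Consider the part of $\operatorname{supp}\psi'$ on the side of $x$ to which $s_j$ points. There $t\to+\infty$, $-s_j\psi'=|s_j\psi'|$, and $|\psi'|$ has integral one. On the other part $t\to-\infty$. Apply \eqref{twoscale} to $\Psi_\infty(\cdot-\alpha)$ and let $\epsilon\to0$. This proves \eqref{local}.

Put $\hat g^\D(t)=g^\D_j(x^\D+hs_j(x)t)$. We have $h\varphi_j'\to1/s_j$ and $\Dx=o(h)$, and by Lemma \ref{mass} the functions $\hat g^\D$ are bounded in $L^1_{\rm loc}$. So \eqref{local} says that $\hat g^\D\to\Gamma_j(x,\alpha+\cdot)$ in the sense of distributions.

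\emph{Step 3: convergence in measure.} Fix $L>\sup_\cO|s_j|$, and suppose in addition that $Q(x^\D)\le M$. By \eqref{holder} and the Arzel\`a--Ascoli theorem, a subsequence of $(1+\hat g^\D)^{-1/2}$ converges uniformly on $[-1,1]$ to a continuous function $f\ge0$. By Step 2, $f$ is not identically zero, and $f=(1+\Gamma_j(x,\alpha+\cdot))^{-1/2}$ on $\{f>0\}$. This expression is bounded away from zero, so $\{f>0\}$ is both open and closed in $[-1,1]$. It is therefore the whole interval. Taking $t=0$ gives $g^\D_j(x^\D)\to\Gamma_j(x,\alpha)$.

By compactness, $g^\D_j-\Gamma_j(\cdot,\varphi_j)\to0$ uniformly on $\{x\in K:Q(x)\le M\}$, for every compact interval $K\subset\cO$ and every $M$. By Lemma \ref{window}, the rest of $K$ has measure at most $C\epsilon+C/(\epsilon^2M)$. So this difference tends to zero in measure on $\cO$.

\emph{Step 4: convergence in $L^1$.} We have $g^\flat\le g_2$, $0<\vartheta\le1+(2\pi\tau)^{-1/2}$ and $\tau\ge\xi/C$, and $g^\flat$ is bounded near $\ux$. So $\Gamma_j$ is nonnegative and dominated by an integrable function of $x$. Since $h\varphi_2'\to1/s_2$ locally uniformly, averaging over periods gives
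\[
\int\Gamma_2(x,\varphi_2(x))\,dx\to\int g_2,\qquad\int|\Gamma_2(x,\varphi_2(x))-g_2(x)|\,dx\to\cE(\kappa).
\]
The argument in \eqref{scheffe}, with $\Gamma_j(\cdot,\varphi_j)$ in place of $g_j$, now gives the convergence in $L^1$. Finally, $\cE(\kappa)>0$ because $\vartheta(\cdot,\tau)$ is never constant.
\end{proof}

\begin{remark}
By dominated convergence, $\cE(\kappa)\to0$ as $\kappa\to\infty$, and $\cE(\kappa)\to2\int g^\flat=2\lambda_1\mu_1/\lambda_2$ as $\kappa\to0$. These limits match Theorems \ref{coarse} and \ref{fine}. A diagonal argument shows that the first lower bound in Theorem \ref{fine} is attained along some meshes with $\Dx=o(h^{3/2})$.
\end{remark}

\subsection{The mesh condition}

\begin{theorem}\label{main}
Assume \eqref{ass}. Let $(h,\Dx)\to0$, and let $G$ solve \eqref{FPKD} with the exact maximizers of \eqref{HJBD} at interest rates $r^\D\to r$. Then $G_{0,j}\Dx\to\mu_j$ for $j=1,2$. The densities $(g^\D_1,g^\D_2)$ converge to $(g_1,g_2)$ in $L^1$ if and only if $\Dx/h^{3/2}\to\infty$.
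\end{theorem}

\begin{proof}
The first claim is in Proposition \ref{weakconv}, and sufficiency is Theorem \ref{coarse}. If the condition fails, then $\Dx/h^{3/2}\to\kappa\in[0,\infty)$ along a subsequence. Along it $\liminf\cE^\D>0$, by Theorem \ref{fine} if $\kappa=0$ and by Theorem \ref{critical} otherwise.
\end{proof}

\section{Consequences for computations}

\noindent\textbf{Equilibria.} No speed of convergence of $r^\D$ was used. By Remark \ref{remv}, the results apply to any sequence of discrete Huggett or Aiyagari equilibria whose interest rates converge to an equilibrium rate $r<\rho$ with aggregate wealth above $\ux$. The oscillations do not affect the limit of aggregate wealth, by Proposition \ref{weakconv}.

\medskip\noindent\textbf{Recovering the density on any mesh.} By \eqref{FPK}, the flux in \eqref{explicit} is $F(x)=\lambda_1m_1([\ux,x])-\lambda_2m_2([\ux,x])$. Propositions \ref{compare} and \ref{weakconv} therefore give
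\[
\frac{\Dx}{|s^\D_j(x_i)|}\sum_{k\le i}(\lambda_1G_{k,1}-\lambda_2G_{k,2})-g_j(x_i)\to0,
\]
uniformly for $x_i$ in compact subsets of $\cO$, with no mesh condition. On fine wealth grids this expression can be used in place of $G_{i,j}$.

\medskip\noindent\textbf{Limits of the analysis.} We have treated the scheme as it is defined and analyzed in \cite{CTZ}. The faster variant in \cite[Section 5.1]{CTZ}, which computes consumption from a finite difference of the value function, is not covered. For $\Dx=o(h^{3/2})$ we have in general only lower bounds on the error. The proof of Theorem \ref{fine} suggests further thresholds at $\Dx\sim h^{5/2},h^{7/2},\dots$, but we have not proved that they occur.

\end{document}
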